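# Fast List Coloring with Broadcasts, by Simulating Your Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized $O(\log^3\log n)$-round algorithm for $(\deg+1)$-list-coloring in which every node broadcasts a single $O(\log n)$-bit message per round. The lists are arbitrary subsets of a color space of size $\mathrm{poly}(n)$, and local computation is unrestricted. If all lists have at least $C\log^6 n$ colors, for a large enough constant $C$, then $O(\log^* n)$ rounds suffice. With broadcasts, such speeds were known for the common list $\{1,\dots,\Delta+1\}$ [Flin et al., SPAA'23], while the best bound for general lists was $O(\log n)$.

The main tool is a synchronized color trial that nobody organizes. Each node broadcasts a random seed, then simulates how its neighborhood would share out its own palette. A counting inequality shows that the mistakes of these simulations are paid for by slack, at every node of every instance. As a result, the $O(\log^3\log n)$-round algorithm and its analysis use no almost-clique decomposition and no leaders. To our knowledge, this is new for sublogarithmic coloring of general graphs, even with $\Delta+1$ colors and unbounded messages.

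## 1 Introduction

**The coloring problem.** In $(\deg+1)$-list-coloring (D1LC), each node of an $n$-node graph has a list with more colors than it has neighbors. It must pick a color from its list, and adjacent nodes must pick different colors. The problem contains $(\Delta+1)$-coloring, where $\Delta$ is the maximum degree. It is also what remains of a $(\Delta+1)$-coloring instance once some nodes are colored.

**Distributed models.** The graph is also the network, and communication is synchronous. Messages are unbounded in LOCAL and have $O(\log n)$ bits in CONGEST. In BCONGEST, a node must moreover send the same message to all its neighbors.

**Distributed coloring.** Independent random color trials take $O(\log n)$ rounds [Joh99], and they are slow even on a clique. Sublogarithmic algorithms for general graphs [HSS18, CLP20, HKMT21, HKNT22, HNT22] therefore find the *almost-cliques* of the graph and arrange for the members of each to try distinct colors.

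Flin, Ghaffari, Halldórsson, Kuhn and Nolin [FGH+23] showed that broadcasts suffice to organize this *synchronized color trial* for $(\Delta+1)$-coloring. Their almost-cliques split into groups, learn which colors are unused, and jointly sample a permutation. We ask whether the trial has to be organized at all.

> *Can color trials synchronize themselves, if each node hears only a random seed from each neighbor and never learns which almost-clique it belongs to?*

### 1.1 Our Results

They can. Since nobody has to learn another node's palette, the method also handles arbitrary lists. Throughout, nodes know $n$, identifiers and colors lie in $\{1,\dots,n^{O(1)}\}$, randomness is private, and local computation is unrestricted.

> **Theorem 1.** D1LC can be solved with high probability in $O(\log^3\log n)$ rounds of BCONGEST. If every list has at least $C\log^6 n$ colors, for a large enough constant $C$, it can be solved with high probability in $O(\log^* n)$ rounds.

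As a function of $n$, the best earlier BCONGEST bound we know for D1LC is $O(\log n)$. For polynomial color spaces, Theorem 1 is also at least as fast as the published CONGEST algorithms (see Section 1.3). Its core is the following reduction. The *palette* of a node is the part of its list that no neighbor has used.

> **Theorem 2.** There is an $O(\log^* n)$-round BCONGEST algorithm that properly colors part of any D1LC instance so that, with high probability, every uncolored node has a palette of size $O(\log^2 n)$.

In this algorithm a node broadcasts only its identifier, one seed, its palette size, constant-size flags and single colors. Nodes never compare neighborhoods, form clusters or relay messages. The $O(\log^3\log n)$ bound needs no decomposition or leaders either. The large-list bound does use a density test, and it uses leaders in cliques of polylogarithmic size.

**Limitations.** Seeds index a table that we obtain by the probabilistic method and that nodes find by exhaustive search. We do not obtain the small-memory version of [FGH+23]. For ordinary $(\Delta+1)$-coloring, their $O(\log^* n)$ bound already holds for $\Delta=\Omega(\log^3 n)$.

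### 1.2 Technical Contributions

#### 1.2.1 Previous Algorithms & Challenges

The *slack* of a node is its palette size minus its number of uncolored neighbors. Once slack is proportional to degree and at least polylogarithmic, trying many colors at a time finishes in $O(\log^* n)$ rounds [SW10]. The synchronized trial brings degrees down to that level. In [FGH+23], it relies on bitmaps of $\{1,\dots,\Delta+1\}$ that are shared within an almost-clique.

> *Challenge 1: How can neighbors pick distinct colors without agreeing on a set of participants or a set of colors?*

Existing analyses show that the failures in an almost-clique are proportional to the slack of its members. Other nodes need separate arguments, and lists bring several more types of nodes [HKNT22].

> *Challenge 2: Without a decomposition, what relates the failures around a node to its slack?*

Finally, [FGH+23] reserves a publicly known interval of colors for multi-color trials, so that neighbors can decode a short description of many colors. Arbitrary lists need not meet any such interval.

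> *Challenge 3: How can one broadcast announce many colors from a palette that its receivers do not know?*

#### 1.2.2 Our Algorithm

**Synchronized color trial.** The seed of a node encodes a random turn and a random ranking of all colors. Node $u$ pretends that its closed neighborhood is a clique in which everyone has the palette of $u$. It lets these nodes take turns picking their favorite remaining color, and it tries the color that it gets. We call this procedure Draft.

In a clique with equal lists, all simulations agree and every node succeeds. In general, the difference between two simulations never exceeds the difference between their inputs. A node therefore fails with probability roughly its *discord*, the average relative difference between its view and the views of its neighbors.

**Slack pays for discord.** After one ordinary color trial, every node has slack at least proportional to the total discord of its neighbors, up to an additive error. We cover that error by postponing a sparse random set of nodes. Draft then reduces the ratio of degree to slack from $\rho$ to $O(\log^2\rho)$. What remains is again a D1LC instance, so we repeat.

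**Multi-color trial.** A node claims a random subset of the *whole* color space, with density inversely proportional to its palette size. Its neighbors can avoid this set without knowing which part of it the node can use.

### 1.3 Related Work

**List coloring.** Halldórsson, Kuhn, Nolin and Tonoyan [HKNT22] solved D1LC in $O(\log^3\log n)$ rounds of LOCAL, and in $O(\log^* n)$ rounds for minimum degree $\Omega(\log^7 n)$. The first bound has since been improved through [GG24]. Halldórsson, Nolin and Tonoyan [HNT22] obtained $O(\log^5\log n)$ rounds in CONGEST, with the same high-degree bound and polynomial local computation. Combined with [GGH+23], this gives $\tilde O(\log^3\log n)$. These algorithms send different messages to different neighbors. Decompositions and leaders also remain central in recent work on $(\Delta+1)$-coloring [HJ26].

**Stable assignments.** The process that a node simulates in Draft is random serial dictatorship. Berger, Kuszmaul, Polak, Tidor and Wein [BKP+22, Section 2.1] use this picking rule to assign workers to tasks. They observe that the remaining sets of two runs do not drift apart, and deduce logarithmic expected switching cost. Claim 4.1 extends their observation to runs with different participants. The coupling within one turn is min-hashing [Bro97].

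**Other borrowed tools.** Slack generation from sparsity goes back to [EPS15] in distributed computing. Our use of differing lists as a source of slack, and of put-aside sets, follows [HKNT22]. Our multi-color trial is a variant of those in [SW10, HN23, HNT22], and short seeds come from Newman's argument [New91]. For low degrees we adapt shattering [BEPS16] and the rounding method of [BKM20, GK21]. Testing many random labelings at once is an idea from [FGH+23].

### 1.4 Organization of the Paper

Section 2 fixes notation and tools. Section 3 presents the algorithm and proves Theorem 2 and the first part of Theorem 1. Section 4 proves the two lemmas behind the synchronized trial. Section 5 treats large lists. The appendices cover low degrees and short seeds.

## 2 Preliminaries

**Notation.** An event holds with high probability (w.h.p.) if it fails with probability at most $n^{-c}$, for a constant $c$ of our choice. Let $L=\lceil C_0\log n\rceil$, where $C_0$ is large enough for union bounds over polynomially many events of probability $e^{-L}$. We assume that $n$ is large.

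An *instance* is the subgraph induced by some uncolored nodes, together with their palettes $\Psi(v)$. All notation refers to the current instance. We write $N(v)$ and $N[v]$ for open and closed neighborhoods, and set
$$d_v=|N(v)|,\qquad p_v=|\Psi(v)|,\qquad s_v=p_v-d_v\ge1 .$$
Nodes announce the colors they adopt, so every node always knows its palette.

The *weight* of a node $u$ is $1/p_u$, and $\gamma_v$ denotes the total weight of $N(v)$. Node $w$ is *higher* than $u$, written $w\succ u$, if $(p_w,\mathrm{ID}(w))$ is lexicographically larger than $(p_u,\mathrm{ID}(u))$. Thus
$$\sum_{w\in N(u),\,w\succ u}\frac1{p_w}\le \frac{d_u}{p_u}<1. \tag{1}$$

### 2.1 Discord

**Definition 2.1 (Discord).** For adjacent nodes $u,w$, let $D(u,w)=|N[u]\triangle N[w]|+|\Psi(u)\triangle\Psi(w)|$. The *discord* of $u$ is
$$f_u=\frac1{p_u}\sum_{w\in N(u)}\min\Big(1,\frac{D(u,w)}{p_u}\Big).$$

**Claim 2.2.** Coloring a node, or removing it from the instance, does not decrease any $s_v$ or increase any $D(u,w)$ among the remaining nodes.

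*Proof.* A node that loses a color also loses a neighbor. A common neighbor of $u$ and $w$ removes the same color, if any, from both palettes. A neighbor of only one of them lowers the first term of $D(u,w)$ by one and raises the second by at most one. ∎

### 2.2 Concentration Inequalities

**Lemma 2.3.** Let $X_1,\dots,X_r\in[0,1]$ be adapted to a filtration, and let $q_i$ be the expectation of $X_i$ given the past. Each of the inequalities
$$\sum X_i\le 2\sum q_i+L,\qquad \sum X_i\ge \tfrac12\sum q_i-L$$
fails with probability at most $e^{-L}$. The $q_i$ may be random.

*Proof.* By convexity, the conditional expectations of $e^{X_i-2q_i}$ and $e^{q_i/2-X_i}$ are at most $1$. Multiply over $i$ and apply Markov's inequality. ∎

### 2.3 Trying Colors

The next lemma, proved in Appendix B, lets us assume that a node sees all the random choices of its neighbors.

**Lemma 2.4 (Short Seeds).** Consider a BCONGEST algorithm in which nodes may also read their neighbors' random tapes. If it fails with probability at most $n^{-c}$ on every input, then it can be run in BCONGEST with $O(1)$ extra rounds and failure probability at most $3n^{-c}$.

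**TryColor.** Each node wakes up with probability $1/8$ and, if awake, tries a uniform color of its palette. It adopts this color unless a higher neighbor tries it too. By Lemma 2.3, w.h.p.,
$$\text{every node } u \text{ with } p_u\ge4L \text{ has at most } p_u/2 \text{ awake neighbors.}\tag{2}$$

**MultiTrial$(x)$.** This procedure uses a total order in which each node knows which of its neighbors precede it. Node $u$ *claims* each color of the color space independently with probability $\min(1,x/p_u)$. It broadcasts $p_u$, from which its neighbors compute its claims. It then adopts a claimed color of $\Psi(u)$ that no preceding neighbor claims, if there is one.

**Lemma 2.5 (Multi-Color Trial).** Let $1\le x\le 2L$. Suppose that every node $u$ has $p_u\ge4L$, and that its preceding neighbors have total weight at most $1/(8x)$. After MultiTrial$(x)$, w.h.p., every node $v$ has at most $2e^{-x/2}d_v+L$ uncolored neighbors. If $x=2L$, then w.h.p. all nodes are colored.

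*Proof.* Each color of $\Psi(u)$ is claimed by a preceding neighbor with probability at most $1/8$, independently of the other colors. So w.h.p. at most $p_u/4+L\le p_u/2$ colors are lost in this way. Reveal the claims in order. Whenever this bound holds for $u$, its conditional probability of failing is at most $(1-x/p_u)^{p_u/2}\le e^{-x/2}$. Lemma 2.3 gives the first statement, and a union bound gives the second. ∎

## 3 Algorithm and Analysis

> **Algorithm 1: Reducing to small palettes.**
>
> Initially all nodes are *active*. Steps 1–3 form a *phase*, which is run $O(\log^* n)$ times on the active uncolored nodes.
>
> 1. **Deferring.** Each node $u$ becomes inactive with probability $\min(1,4L/p_u)$.
> 2. **Slack Generation.** Run TryColor.
> 3. **Synchronized Color Trial.** Run Draft (Algorithm 2).
>
> After the last phase:
>
> 4. **Using the Slack.** With MultiTrial, color the active nodes of slack at least $32L^2$. Then, for each phase in turn, color the nodes deferred in that phase that still have at least $144L^2$ colors.

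A phase takes $O(1)$ rounds. The partial coloring is proper whatever the random choices.

### 3.1 Steps 1 and 2: Generating Slack

Fix a node $v$. Let $x_u(c)=1/p_u$ if $c\in\Psi(u)$, and $x_u(c)=0$ otherwise. For $u\in N(v)$, define
$$b_u^+(c)=\sum_{w\in N(v)\setminus N[u],\ w\succ u}x_w(c),\qquad
y_u(c)=\begin{cases}1&\text{if }c\notin\Psi(v),\\ \min(1,b^+_u(c))&\text{if }c\in\Psi(v).\end{cases}$$
The *potential* of $v$ is
$$\mu_v=\sum_{u\in N(v)}\sum_c x_u(c)\,y_u(c).$$
It measures how often a neighbor picks a color that costs $v$ nothing, either because $v$ does not have it or because another neighbor takes it too.

**Lemma 3.1 (Slack Generation).** In any instance, w.h.p., TryColor increases the slack of every node $v$ that stays uncolored by at least $2^{-11}\mu_v-L(\gamma_v+1)$.

*Proof.* Fix $v$ and $u\in N(v)$. Call $c\in\Psi(u)$ *useful* for $u$ if both of the following hold:

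- no higher neighbor of $u$ tries $c$;
- $c\notin\Psi(v)$, or some $w\in N(v)$ with $w\succ u$ adopts $c$.

We first bound the number $Z_u$ of useful colors. Reveal, one color $c$ at a time, the set $T_c$ of nodes that try $c$. This set determines whether $c$ is useful. Given the past, each node $w$ that has $c\in\Psi(w)$ and is in no earlier set joins $T_c$ independently, with probability between $1/(8p_w)$ and $1/(7p_w)$. By (1), a color outside $\Psi(v)$ is useful with conditional probability at least $6/7$.

Now let $c\in\Psi(u)\cap\Psi(v)$. Consider the nodes that contribute to $b_u^+(c)$ and are in no earlier set, and let $b'$ be their total weight. Each weighs at most $1/2$, so some subset $B$ of them has weight between $\min(1,b')/2$ and $1$.

The color $c$ is useful if some $w\in B$ tries it, while no other node of $B$ and no higher neighbor of $w$ or $u$ does. These events are disjoint for different $w$. By (1), each has conditional probability at least $(1-3/7)/(8p_w)$. So $c$ is useful with conditional probability at least $\min(1,b')/28$.

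Sleeping nodes are in no set $T_c$. Apply Lemma 2.3 to the variables $(p_u/p_w)\mathbf 1[w\text{ sleeps}]$, for the nodes $w$ that contribute to $b_u^+(c)$. It gives $b'\ge\frac7{16}b_u^+(c)-L/p_u$ for all $c$, w.h.p. Then every color of $\Psi(u)$ is useful with conditional probability at least $y_u(c)/64-L/p_u$. By Lemma 2.3, w.h.p.,
$$Z_u\ge\frac1{128}\sum_{c\in\Psi(u)}y_u(c)-2L .$$

Next, reveal the same experiment node by node, from highest to lowest. The useful colors of $u$ are determined before $u$ is revealed, so $u$ tries one with conditional probability $Z_u/(8p_u)$. In that case $u$ adopts it, and $v$ loses a neighbor without losing a further color. By Lemma 2.3, w.h.p. the slack of $v$ grows by at least $\sum_{u\in N(v)}Z_u/(16p_u)-L$. Substituting the bound on $Z_u$ completes the proof. ∎

The following deterministic inequality takes the place of the almost-clique decomposition. We prove it in Section 4.2.

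**Lemma 3.2 (Slack Pays for Discord).** Every node $v$ of every instance satisfies
$$\sum_{u\in N(v)}\Big(f_u+\frac{s_u}{p_u}\Big)=O(s_v+\mu_v).$$

### 3.2 Step 3: Synchronized Color Trial

For $x\ge0$, let $\psi(x)=\mathbb E[\min(1,x/\sigma)]$, where $\sigma$ is uniform in $[0,1]$. Thus $\psi(x)=x\ln(e/x)$ for $0<x\le1$, and $\psi(x)=1$ for $x\ge1$. Let $\varphi=\psi\circ\psi$.

Both functions are concave, nondecreasing, zero at zero, and at least $\min(1,x)$. In particular, multiplying the argument by $K\ge1$ multiplies the value by at most $K$. Also, $\varphi(x)\le x\ln^2(e/x)$ for $0<x\le1$.

**Lemma 3.3 (Draft).** Suppose that all palettes have at least $L$ colors. After Draft, w.h.p., the number of uncolored neighbors of every node $v$ is
$$O\Big(L+\sum_{u\in N(v)}\varphi\big(f_u+L/p_u\big)\Big).$$

We prove this in Section 4.1. Together, the last three lemmas describe the effect of a phase.

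**Lemma 3.4.** There is a constant $K$ with the following property. Let $\rho\ge1$, and suppose that all active nodes have $d_v\le\rho(s_v+L)$ at the start of a phase. Then w.h.p. all active nodes have $d_v\le K\ln^2(e\rho)\,(s_v+L)$ at its end.

*Proof.* Unprimed quantities refer to the active instance after Step 1, and primed ones to the active instance after Step 2. Fix a node $v$ that is still active, and let $S=s'_v+L$.

Every node that survives Step 1 has $p_u>4L$. By Lemma 2.3, w.h.p. at least $2L\gamma_v-L$ neighbors of $v$ are deferred, and each adds one to its slack. Hence $L\gamma_v\le S$. Lemma 3.1 now gives $\mu_v=O(S)$, and Lemma 3.2 gives $\sum_{u\in N(v)}f_u=O(S)$.

By (2), $p'_u\ge p_u/2\ge L$. With Claim 2.2, this implies $f'_u\le4f_u$. So there is a constant $K'\ge1$ with
$$\sum_{u\in N'(v)}(f'_u+L/p'_u)\le K'S .$$
By Claim 2.2, the sum has at most $\rho S$ terms. The function $t\mapsto t\varphi(K'S/t)$ is nondecreasing, so Jensen's inequality yields
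$$\sum_{u\in N'(v)}\varphi(f'_u+L/p'_u)\le\rho S\,\varphi(K'/\rho)\le K'S\ln^2(e\rho).$$
Apply Lemma 3.3, and recall that slack does not decrease. ∎

### 3.3 Step 4: Using the Slack

**Lemma 3.5.** Suppose that after the last phase all active nodes have $d_v\le\rho(s_v+L)$, for a constant $\rho\ge1$. Then Step 4 colors the nodes that it selects in $O(\log^* n)$ rounds, w.h.p.

*Proof.* *Active nodes.* Let $\hat s_v\ge32L^2$ be the slack of a selected node when the step begins. Its palette keeps at least $\hat s_v$ colors as long as only active nodes are colored.

Split the selected nodes at random into $\lceil512\rho\rceil$ groups, and process the groups one after another. Since $d_v\le2\rho\hat s_v$, w.h.p. each node has at most $\hat s_v/128+L\le\hat s_v/64$ neighbors in its own group. So within a group, the invariant $d_v\le\hat s_v/(8x)$ holds with $x=8$.

The invariant implies the hypothesis of Lemma 2.5, with nodes ordered by identifier. Run MultiTrial$(x)$, and let $x'=\min(2L,\lfloor e^{x/2}\rfloor)$. The new degree of $v$ is at most
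$$2e^{-x/2}\frac{\hat s_v}{8x}+L\le\frac{\hat s_v}{16x'}+\frac{\hat s_v}{16x'},$$
so the invariant holds with $x'$. After $O(\log^* n)$ calls we reach $x=2L$, and the next call colors the whole group.

*Deferred nodes.* Order the nodes deferred in a given phase by the relation $\succ$ as it was when they were deferred. By (1) and Lemma 2.3, w.h.p. each has at most $9L$ preceding neighbors among them. The selected ones among these neighbors have total current weight at most $9L/(144L^2)=1/(16L)$. So one call to MultiTrial$(2L)$ colors all selected nodes of that phase. ∎

### 3.4 Proof of Theorems 1 and 2

*Proof of Theorem 2.* The hypothesis of Lemma 3.4 holds initially with $\rho=n$. Iterating $\rho\mapsto K\ln^2(e\rho)$ reaches a constant after $O(\log^* n)$ phases. By Lemma 3.5, only two kinds of nodes remain uncolored after Step 4:

- active nodes that had slack below $32L^2$, and hence $p_v=d_v+s_v=O(L^2)$;
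- deferred nodes with fewer than $144L^2$ colors.

Lemma 2.4 turns Algorithm 1 into a BCONGEST algorithm. ∎

Degrees are smaller than palette sizes, so the uncolored graph now has maximum degree $O(\log^2n)$. The first part of Theorem 1 then follows from the next lemma, proved in Appendix A. The second part is proved in Section 5.

**Lemma 3.6.** D1LC instances of maximum degree $O(\log^2 n)$ can be solved w.h.p. in $O(\log^3\log n)$ rounds of BCONGEST.

## 4 Synchronized Color Trial from Seeds

> **Algorithm 2: Procedure Draft.**
>
> The tape of each node $w$ contains a uniform number $\sigma_w\in[0,1]$ and a uniform ranking $\pi_w$ of the color space. Nodes with larger $\sigma$ are *earlier*. Each node $u$ does the following.
>
> 1. **Simulation.** Start with the *pool* $R_u=\Psi(u)$. For each $w\in N[u]$, from earliest to latest, assign to $w$ the color of $R_u$ that $\pi_w$ ranks first, and remove that color from $R_u$.
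> 2. **Trial.** Broadcast the color $c_u$ assigned to $u$ itself. Adopt it unless an earlier neighbor broadcasts the same color.

The pool does not run out, because $p_u\ge|N[u]|$. Only the order of the numbers $\sigma_w$ matters, so w.h.p. $O(\log n)$ bits of each suffice. Ties are broken by identifier.

### 4.1 Failures of the Trial

Think of all simulations as running together, with one global turn for each node.

**Claim 4.1.** If $u$ and $w$ are adjacent, then $|R_u\triangle R_w|\le D(u,w)$ at all times.

*Proof.* Initially the difference has size $|\Psi(u)\triangle\Psi(w)|$. The turn of a node in $N[u]\triangle N[w]$ increases it by at most one.

At the turn of a node in $N[u]\cap N[w]$, consider its favorite color in $R_u\cup R_w$. If this color is in both pools, it leaves both. Otherwise, its removal from one pool decreases the difference by one, and the removal from the other pool increases it by at most one. ∎

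*Proof of Lemma 3.3.* **Pool sizes.** For $w\in N[u]$, let $r_u(w)$ be the size of $R_u$ just before the turn of $w$. Then
$$r_u(w)=s_u+\big|\{y\in N[u]\setminus\{w\}:\sigma_y<\sigma_w\}\big| .$$
Condition on $\sigma_w$ and apply Lemma 2.3. W.h.p., $r_u(w)\ge p_u\sigma_w/2-L$ for all $u$ and $w$.

Define $h_u(z,\sigma)=1$ if $\sigma<4L/p_u$, and $h_u(z,\sigma)=\min(1,4z/(p_u\sigma))$ otherwise. Then w.h.p., for all $z\ge0$,
$$\min\Big(1,\frac z{r_u(w)}\Big)\le h_u(z,\sigma_w). \tag{3}$$
For fixed $z$, we also have
$$\mathbb E[h_u(z,\sigma_w)]\le\frac{4L}{p_u}+4\psi\Big(\frac z{p_u}\Big).\tag{4}$$

**Mispredictions.** Say that $u$ *mispredicts* a neighbor $w$ if its simulation assigns to $w$ a color other than $c_w$. Let $M_u$ be the number of earlier neighbors that $u$ mispredicts.

Fix all the numbers $\sigma$, and reveal the rankings turn by turn. The pools $R_u$ and $R_w$ just before the turn of $w$ are determined by the past. A misprediction requires the favorite color of $w$ in $R_u\cup R_w$ to lie in $R_u\triangle R_w$. By Claim 4.1, this has conditional probability at most $\min(1,D(u,w)/r_u(w))$. Lemma 2.3 and (3) give, w.h.p.,
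$$M_u\le2\sum_{w\in N(u)}h_u(D(u,w),\sigma_w)+L .$$

The terms of this sum are independent functions of the numbers $\sigma_w$. By (4) and the concavity of $\psi$, their total expectation is at most $4L+4p_u\psi(f_u)$. Applying Lemma 2.3 again, w.h.p.,
$$M_u\le m_u:=16p_u\psi(f_u)+19L .$$
The number $m_u$ is not random.

**Failures.** Reveal the rankings turn by turn once more. If $u$ correctly predicts an earlier neighbor $w$, then $c_w$ has left $R_u$ before the turn of $u$. So at that turn, at most $M_u$ colors of the pool would make $u$ fail. Given the past, $c_u$ is uniform in the pool, so $u$ fails with conditional probability at most $\min(1,M_u/r_u(u))$.

By Lemma 2.3 and (3), w.h.p. at most $2\sum_{u\in N(v)}h_u(m_u,\sigma_u)+L$ neighbors of $v$ fail. These terms are again independent. By Lemma 2.3 and (4), w.h.p. this bound is at most
$$16\sum_{u\in N(v)}\Big(\frac L{p_u}+\psi\Big(\frac{m_u}{p_u}\Big)\Big)+3L .$$
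Since $L/p_u\le1$, we have $m_u/p_u\le35\,\psi(f_u+L/p_u)$ and $L/p_u\le\varphi(f_u+L/p_u)$. Each summand is therefore at most $36\,\varphi(f_u+L/p_u)$. ∎

### 4.2 Slack Pays for Discord

The neighbors of $v$ either use colors outside $\Psi(v)$ or compete for the colors inside it. Competition between non-adjacent neighbors adds to the potential of $v$. If the slack and potential of $v$ are small, adjacent neighbors must therefore compete almost as much as possible. We show that this forces their views to agree.

*Proof of Lemma 3.2.* Let $U=N(v)$. For $u\in U$ and a color $c$, put
$$W(c)=\sum_{w\in U}x_w(c),\qquad a_u(c)=\sum_{w\in U\cap N[u]}x_w(c),\qquad b_u(c)=W(c)-a_u(c).$$
Let $\zeta_u=\sum_cx_u(c)\min(1,b_u(c))$. All sums over $u$ range over $U$.

**Claim 4.2.** $\sum_u\zeta_u\le8\mu_v$.

*Proof.* Fix a color and omit it from the notation. It suffices to show that
$$\sum_ux_u\min(1,b_u)\le8\sum_ux_u\min(1,b_u^+).$$
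If $W\le4$, this follows from $\sum_ux_ub_u=2\sum_ux_ub_u^+$ and $b_u^+\le4\min(1,b_u^+)$.

Suppose that $W>4$. The nodes $u$ with $\sum_{w\in U,\,w\succ u}x_w<2$ contribute less than $3$ to $W$. By (1), all other nodes have $b_u^+\ge1$. So the sum on the right is at least $W-3\ge W/4$, while the sum on the left is at most $W$. ∎

Define $g_u=1-\sum_cx_u(c)a_u(c)$ and $\Gamma=\sum_ug_u$.

**Claim 4.3.** $\Gamma\le s_v+18\mu_v$.

*Proof.* For every color, $a_u+2\min(1,b_u)\ge\min(2,W)$. Hence
$$\sum_ux_u\big(a_u+2\min(1,b_u)\big)\ge W\min(2,W)\ge2W-1 .$$
Sum this over the colors of $\Psi(v)$. For all other colors, use that the left side is nonnegative. Since $\sum_{c\in\Psi(v)}W(c)\ge d_v-\mu_v$, we get
$$d_v-\Gamma+2\sum_u\zeta_u\ge2(d_v-\mu_v)-p_v .$$
Rearrange and apply Claim 4.2. ∎

It remains to bound the sum in the lemma by $O(\Gamma+\sum_u\zeta_u)$.

**Mates.** Let $o_u=|N(u)\setminus U|$. This count includes $v$, so $o_u\ge1$. Expanding the definition of $g_u$ gives
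$$p_ug_u=(s_u+o_u-1)+\sum_{w\in U\cap N(u)}\frac{|\Psi(w)\setminus\Psi(u)|}{p_w}. \tag{5}$$
For adjacent $u,w\in U$, let $\theta(u,w)=1-|\Psi(u)\cap\Psi(w)|/\max(p_u,p_w)$. When $w\succ u$, this is the term of $w$ in (5). Charging each edge to its lower endpoint, we obtain
$$\sum_u\sum_{w\in U\cap N(u)}\frac{\theta(u,w)}{p_u}\le2\Gamma. \tag{6}$$

Call adjacent nodes $u,w\in U$ *mates*, written $u\sim w$, if $\theta(u,w)\le1/4$. The palette sizes of mates differ by a factor of at most $4/3$. Let $k_u$ count the neighbors of $u$ that are not its mates, so that $k_u\le o_u+4\sum_{w\in U\cap N(u)}\theta(u,w)$. Since $s_u+o_u\le2(s_u+o_u-1)$, (5) and (6) give
$$\sum_u\frac{s_u+k_u}{p_u}\le10\Gamma. \tag{7}$$

For $u\sim w$, let $t(u,w)$ count the mates of $u$ outside $N[w]$. Then
$$D(u,w)\le3\theta(u,w)\,p_u+k_u+k_w+t(u,w)+t(w,u).$$
Use this bound for mates in the definition of $f_u$, and bound the terms of non-mates by $1$. The relation $\sim$ is symmetric, and $1/p_w^2\le2/p_u^2$ for mates. So (6) and (7) give
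$$\sum_u\Big(f_u+\frac{s_u}{p_u}\Big)\le16\Gamma+3\sum_u\sum_{w\sim u}\frac{k_u+t(u,w)}{p_u^2}\le46\Gamma+3\sum_{w\in U}\sum_{u\sim w}\frac{t(u,w)}{p_u^2}. \tag{8}$$

**Missing edges.** Fix $w\in U$. Let $Y$ be the set of nodes outside $N[w]$ that share a mate with $w$. We have $t(u,w)\le\min(|Y|,p_u)$, and $w$ has fewer than $p_w$ mates. Therefore
$$\sum_{u\sim w}\frac{t(u,w)}{p_u^2}\le2\min\Big(1,\frac{|Y|}{p_w}\Big).$$

If $y\in Y$ shares the mate $u$ with $w$, then $p_y\ge\frac9{16}p_w$ and $|\Psi(y)\cap\Psi(w)|\ge p_u/2\ge\frac38p_y$. Choose $Y'\subseteq Y$ of size $\min(|Y|,p_w)$. For every color, $\sum_{y\in Y'}x_y(c)\le\min(2,b_w(c))$. Hence
$$\zeta_w\ge\frac12\sum_{y\in Y'}\frac{|\Psi(y)\cap\Psi(w)|}{p_yp_w}\ge\frac3{16}\min\Big(1,\frac{|Y|}{p_w}\Big).$$
The last sum in (8) is thus $O(\sum_w\zeta_w)$. Claims 4.2 and 4.3 complete the proof. ∎

## 5 Coloring with Large Lists

We now prove the second part of Theorem 1. Let $\kappa\ge1$ be a constant such that Theorem 2 leaves only palettes smaller than $\kappa L^2$. A palette never becomes smaller than the node's initial slack. So Theorem 2 completely colors any instance in which all slacks are at least $\kappa L^2$.

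As in [HKNT22], we create this slack by putting some nodes aside. For constants $\kappa\ll C_1\ll C_2\ll C_3$, let
$$\Lambda=C_1L^2,\qquad\Lambda'=C_2L^4,\qquad p_{\min}=C_3L^6 .$$

**Lemma 5.1 (Put-Aside Set).** Suppose that all lists have at least $p_{\min}$ colors. In $O(1)$ rounds of BCONGEST we can color some nodes and select a set $P$ of uncolored nodes such that, w.h.p.:

1. every component of the graph induced by $P$ is a clique with $O(L^4)$ nodes;
2. in the instance formed by the uncolored nodes outside $P$, all slacks are at least $\kappa L^2$.

**Lemma 5.2.** An instance whose components are cliques with $O(L^4)$ nodes can be colored w.h.p. in $O(\log^* n)$ rounds of BCONGEST.

Applying Lemma 5.1, Theorem 2 and Lemma 5.2, in this order, completes the proof of Theorem 1.

### 5.1 Finding the Put-Aside Set

All quantities in this subsection refer to the input instance.

**Comparing neighborhoods.** Test$(t)$ is the parity sketch of [KOR00]. Every node broadcasts $\Theta(L)$ independent bits, each equal to $1$ with probability $1/(10t)$. It then broadcasts the bitwise XOR of these strings over its closed neighborhood. An edge *passes* if the results of its endpoints differ in at most a quarter of the positions.

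Let $k=|N[u]\triangle N[w]|$. Each position differs independently with probability $\frac12\big(1-(1-\frac1{5t})^k\big)$. This is at most $0.1$ for $k\le t$, and at least $0.4$ for $k\ge10t$. By Hoeffding's inequality, w.h.p. all edges of the first kind pass and all edges of the second kind fail. We run Test$(\Lambda)$ and Test$(20\Lambda)$, and fix outcomes with this property.

We use four definitions.

- Two neighbors are *friends* if their edge passes Test$(\Lambda)$.
- A node $u$ is *dense* if $d_u\ge p_u/2$ and it has at least $0.9d_u$ friends.
- An edge is *foreign* if it joins two dense nodes and fails Test$(20\Lambda)$.
- A node is *eligible* if it is dense and has at most $\Lambda$ foreign edges.

**Claim 5.3.** If $s_u+p_uf_u\le\Lambda/100$, then $u$ is eligible.

*Proof.* We have $d_u=p_u-s_u\ge p_u/2$. Each neighbor that is not a friend contributes at least $\Lambda/p_u$ to $p_uf_u$. There are thus at most $p_u/100$ such neighbors, and $u$ is dense.

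Let $w$ be a dense neighbor with $|N[u]\triangle N[w]|\le d_u/10$. The friend sets of $u$ and $w$ have sizes at least $0.9d_u$ and $0.81d_u$, and they lie in a set of size at most $1.1d_u+1$. So $u$ and $w$ share a friend. By the triangle inequality, their edge passes Test$(20\Lambda)$.

Every other dense neighbor contributes at least $1/20$ to $p_uf_u$, so there are at most $\Lambda/5$ of them. ∎

> **Algorithm 3: Procedure PutAside.**
>
> 1. Each eligible node $u$ joins a set $Q$ with probability $\Lambda'/p_u$.
> 2. Remove both endpoints of every foreign edge inside $Q$. Let $H$ be the graph induced by the rest of $Q$.
> 3. A node of $H$ joins $P$ if each of its neighbors in $H$ has either a smaller degree in $H$ or the same closed neighborhood in $H$.
> 4. Run TryColor on the whole input graph, and remove colored nodes from $P$.

To test equality in Step 3, nodes broadcast uniform $L$-bit strings and compare the XORs over their closed neighborhoods in $H$. W.h.p. all these tests are correct.

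Call two eligible nodes $u,w$ *rivals* if they are joined by a foreign edge, or if they are non-adjacent and $|N[u]\triangle N[w]|\le400\Lambda$.

**Claim 5.4.** An eligible node $u$ has at most $21\Lambda$ rivals. If $u$ is in $Q$ and none of its rivals is, then $u$ joins $P$ in Step 3.

*Proof.* A non-adjacent rival is adjacent to all but $400\Lambda$ of the friends of $u$, and hence to at least half of them. Each friend has fewer than $10\Lambda$ neighbors outside $N[u]$. By double counting, $u$ has at most $20\Lambda$ non-adjacent rivals. It has at most $\Lambda$ adjacent ones.

For the second statement, note that $u$ survives Step 2. All edges of $H$ pass Test$(20\Lambda)$. A node at distance two from $u$ in $H$ would therefore be a rival of $u$, so there is no such node. In $H$, the closed neighborhood of every neighbor of $u$ is thus contained in that of $u$. ∎

*Proof of Lemma 5.1.* Adjacent nodes of $P$ have the same closed neighborhood in $H$, since otherwise each would have a smaller degree than the other. So the components of $P$ are cliques. By (1) and Lemma 2.3, w.h.p. every node has at most $2\Lambda'+L$ higher neighbors in $Q$. Applied to the lowest node of each clique, this proves Part 1.

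For Part 2, fix an uncolored node $v\notin P$. There are three cases.

*Case 1: $\gamma_v<1/8$.* Fewer than $p_v/4$ neighbors have $p_u\le2p_v$. Every other neighbor contributes at least $1/2$ to $\mu_v$. Hence $s_v+2\mu_v\ge3p_v/4$, and Lemma 3.1 gives slack $\Omega(p_v)-2L\ge\kappa L^2$.

*Case 2: $\gamma_v\ge1/8$, and the ineligible neighbors weigh at least $\gamma_v/2$.* By Claim 5.3 and Lemma 3.2, $s_v+\mu_v=\Omega(\Lambda\gamma_v)$. Lemma 3.1 gives slack at least $(\Omega(\Lambda)-9L)\gamma_v\ge\kappa L^2$.

*Case 3: otherwise.* The eligible neighbors weigh at least $1/16$. The rival graph has maximum degree at most $21\Lambda$. So some set $I$ of eligible neighbors contains no two rivals and has weight $\omega\ge1/(352\Lambda)$.

First reveal $Q\setminus I$, and call a node of $I$ *lost* if it has a rival in $Q$. A single node is a rival of at most $21\Lambda/p_{\min}$ weight in $I$, and these amounts sum to at most $21\Lambda\omega$ over all nodes. After scaling, Lemma 2.3 shows that w.h.p. the lost weight is at most
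$$\frac{42\Lambda\Lambda'\omega}{p_{\min}}+\frac{21\Lambda L}{p_{\min}}\le\frac\omega2 .$$

Now reveal $Q\cap I$. W.h.p. it contains at least $\Lambda'\omega/4-L\ge4\kappa L^2$ nodes that are not lost. They join $P$ by Claim 5.4, and w.h.p. at least $\kappa L^2$ of them sleep in Step 4. Each of these adds one to the slack of $v$. ∎

### 5.2 Coloring the Put-Aside Set

*Proof of Lemma 5.2.* Consider a clique with $k=O(L^4)$ nodes, and trim each palette to $k$ colors. Call a prime *bad* if it divides the difference of two distinct colors in one of these palettes. There are $O(k^3L)=O(L^{13})$ bad primes.

The node of smallest identifier broadcasts $\Theta(L/\log L)$ independent samples from the first $L^{14}$ primes. Every node replies with a bitmap of the samples that are bad for its palette. Each sample is bad with probability $O(1/L)$, so w.h.p. the clique finds a prime that is not bad.

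Replace colors by their residues modulo this prime, and identifiers by their ranks in the clique. Any solution of the new instance lifts to the old one. Its identifiers and colors are bounded by some $m=L^{\Theta(1)}$.

Apply Theorem 2 with $m$ in place of $n$. Messages now have $O(\log L)$ bits, so $\Theta(L/\log L)$ independent executions can run in parallel. Each fails with probability at most $1/m$, so w.h.p. one succeeds. In a clique, a successful execution leaves $O(\log^2m)$ nodes uncolored.

Every node broadcasts a bitmap of the executions that color it, and the clique keeps the first execution with the fewest uncolored nodes. Each of the $k'=O(\log^2L)$ remaining nodes then broadcasts $k'$ of its available residues, using $O(\log^3L)$ bits. All nodes compute the same greedy completion. ∎

## Appendix A: Coloring Low-Degree Instances

We need a broadcast version of the weighted defective coloring of [GK21], which builds on [Lin92, Kuh09, BEG18]. Let $\varepsilon=1/\log L$.

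**Lemma A.1.** Suppose that each edge has a nonnegative cost known to both endpoints. In $O(1/\varepsilon)$ rounds of BCONGEST, the nodes can be split deterministically into $O(1/\varepsilon)$ classes so that, in every component, the edges inside classes carry an $O(\varepsilon)$ fraction of the cost.

*Proof.* Let $W_v$ be the total cost of the edges at $v$. We start with identifiers as labels and relabel three times. Each time, the edges whose endpoints newly receive equal labels will cost $O(\varepsilon)\sum_vW_v$ in each component.

Given $M$ labels, identify them with distinct polynomials of degree at most $k=\lceil\log_2M\rceil$ over $\mathbb F_q$, for a prime $q=\Theta(k/\varepsilon)$. Node $v$, with polynomial $P_v$, takes the new label $(t,P_v(t))$. It chooses $t$ to minimize the cost of its edges to differently labeled neighbors $u$ with $P_u(t)=P_v(t)$. This cost is at most $kW_v/q$. Doing this twice leaves first $O((L/\varepsilon)^2)$ labels and then $O(\varepsilon^{-4})$.

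Now identify the labels with distinct monic polynomials of degree $5$ over $\mathbb F_q$, for a prime $q=\Theta(1/\varepsilon)$. In step $t=0,\dots,q-1$, each undecided node $v$ proposes $P_v(t)$. A differently labeled neighbor *obstructs* $v$ if it proposes this value or has already settled on it. Node $v$ settles on the value as its class if its edges to obstructing neighbors cost at most $10W_v/q$.

Each neighbor obstructs in at most $4+5$ steps, so $v$ settles in some step. An edge inside a class whose endpoints had different labels is counted by an endpoint that settled last. ∎

*Proof of Lemma 3.6.* **Reaching degree $O(L)$.** Run TryColor $O(\log L)$ times. Before each call, set aside the nodes with fewer than $4L$ colors.

Reveal a call from the highest node to the lowest. By (2), w.h.p. every participant is colored with conditional probability at least $1/16$. By Lemma 2.3, a degree $d$ among the participants drops to at most $31d/32+L$. So the final participants induce a graph of degree $O(L)$, and so do the nodes set aside. We color these two instances one after the other, as follows.

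**Shattering.** Let $\Delta=O(L)$ bound the degrees, and run TryColor $T$ more times. By (1), each call colors a given node with probability at least $\frac18\cdot\frac78>0.1$. Given the past, these events are independent for nodes at pairwise distance at least $3$.

A connected set of $L(\Delta^2+1)$ nodes contains $L$ nodes at pairwise distance at least $3$ that are connected in the third power of the graph. There are at most $n(e\Delta^3)^L$ such sets, and each stays uncolored with probability at most $0.9^{TL}$. So for a suitable $T=O(\log L)$, w.h.p. all uncolored components have $O(L^3)$ nodes.

**Short names for colors.** Trim each palette to $d_v+1=O(L)$ colors. A prime is *bad* for $v$ if two colors of $\Psi(v)$ are congruent modulo it. There are $O(L^3)$ such primes.

Each node broadcasts $L$ independent samples from the first $L^5$ primes. Node $v$ hears $O(L^2)$ samples. By Lemma 2.3, w.h.p. only $O(L)$ of them are bad for $v$, and it broadcasts those. A sample of $u$ is bad for some node of $N[u]$ with probability $O(1/L)$. So w.h.p. $u$ has a sample $q_u$ that is bad for none of them. It broadcasts $q_u$ and the residues of its colors, in a fixed order. All this takes $O(\log L)$ rounds.

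On an edge $uv$ with $\mathrm{ID}(u)<\mathrm{ID}(v)$, say that $c\in\Psi(u)$ and $c'\in\Psi(v)$ *clash* if $c\equiv c'\pmod{q_u}$. The clashing pairs form a matching that contains all equal pairs. Node $v$ knows this matching in terms of positions in the two lists.

Each node also announces one of the first $L^5$ primes modulo which its neighbors' identifiers are distinct. Using these residues as addresses, it can deliver a separate $O(\log L)$-bit message to every neighbor in $O(\log L)$ broadcast rounds.

**Rounding.** We show how to color a constant fraction of every uncolored component in $O(\log^2L)$ rounds. Repeating this $O(\log L)$ times proves the lemma.

Each node $v$ selects a subset $X_v$ of its current palette, whose size is the largest power of two not exceeding $d_v+1$. It announces $X_v$ as a bitmap of positions. The *cost* of an edge $uv$ is the fraction of pairs in $X_u\times X_v$ that clash. This is at most $1/\max(|X_u|,|X_v|)$. So a component with $m$ nodes has total cost at most $\sum_vd_v/(2|X_v|)\le m$.

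In a *halving step*, each node keeps the first or the second half of $X_v$. For a singleton, both options are the set itself. The four possible new costs of an edge average to its current cost. The endpoint that knows the matching sends the four clash counts to the other endpoint.

Apply Lemma A.1 to the current costs, and process the classes in order. Each node announces the half that minimizes the expected cost of its edges to other classes, treating undecided neighbors as uniformly random. By the method of conditional expectations, the total cost of edges between classes does not increase. The cost of an edge inside a class grows by a factor of at most $4$. A halving step thus takes $O(\log L)$ rounds and multiplies the cost of each component by at most $1+O(\varepsilon)$.

After $O(\log L)=O(1/\varepsilon)$ halving steps, each node has one candidate color, which it broadcasts. Only $O(m)$ edges of the component join equal candidates, so at least half of its nodes lie on $O(1)$ such edges. These nodes and edges form a graph of constant degree. Linial's algorithm [Lin92], which only broadcasts labels, finds a maximal independent set of it in $O(\log^* n)$ rounds. The $\Omega(m)$ nodes of this set adopt their candidates. ∎

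## Appendix B: Short Seeds

*Proof of Lemma 2.4.* Let $\delta=n^{-c}$. For every possible identifier $i$, sample $M$ independent tapes $T_{i,k}$, indexed by $k\in\mathbb Z_M$. Given this table, each node picks a uniform index, broadcasts it with its identifier, and uses the corresponding tape.

Fix an input with node set $V$, and let $\Phi$ be its failure probability as a function of the table. For $j\in\mathbb Z_M^V$, let $\Phi_j$ be the fraction of $k\in\mathbb Z_M$ for which the algorithm fails on the tapes $(T_{\mathrm{ID}(v),\,j_v+k})_{v\in V}$. Then $\Phi$ is the average of the $\Phi_j$.

Each $M\Phi_j$ is a sum of $M$ independent indicators of mean at most $\delta$. By convexity, $\mathbb E[e^{M\Phi}]\le e^{2\delta M}$, and so $\Pr(\Phi>3\delta)\le e^{-\delta M}$.

There are $2^{\mathrm{poly}(n)}$ inputs. Hence, for some $M=\mathrm{poly}(n)$, a single table works for all of them, and an index has $O(\log n)$ bits. Our tapes range over a finite set, so all nodes can find the same table by exhaustive search. ∎
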